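\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\CP}{\mathbb{CP}}

\title{\bfseries A Fixed-Point Proof That Phase Retrieval in $\mathbb C^4$\\ Needs Eleven Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Whether ten intensity measurements can determine every vector of $\C^4$ up to a global phase was an open question until Huang and Kim answered it negatively in 2026. Their proof embeds $\CP^3$ smoothly in $\R^9$ and computes the first Pontryagin class of the normal bundle. We give a short proof that uses no differential topology, vector bundles or characteristic classes. An explicit formula for Hermitian matrices reduces the theorem to the classical fact that every continuous self-map of $\CP^2$ has a fixed point. As in the work of Huang and Kim, it follows that the least number of measurements is eleven, and that pure state tomography in $\C^4$ needs four orthonormal bases.

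\vspace{1em}
\noindent\textbf{Keywords:} phase retrieval; quantum tomography; Hermitian matrices; complex projective plane; fixed point property.
\end{abstract}

\section{Introduction}

\subsection{The phase retrieval problem}
Let $\bm a_1,\ldots,\bm a_N\in\C^M$ be known vectors. Phase retrieval is the task of finding a signal $\bm x\in\C^M$ from the intensities
\[
  |\bm a_1^*\bm x|^2,\ \ldots,\ |\bm a_N^*\bm x|^2 .
\]
These numbers are the same for $\bm x$ and $e^{i\theta}\bm x$, so at best they determine the signal up to such a factor.

\begin{definition}
The vectors $\bm a_1,\ldots,\bm a_N\in\C^M$ \emph{do phase retrieval} if any two vectors $\bm u,\bm v\in\C^M$ with $|\bm a_j^*\bm u|=|\bm a_j^*\bm v|$ for all $j$ satisfy $\bm v=e^{i\theta}\bm u$ for some $\theta\in\R$. The least $N$ for which such vectors exist is denoted by $N_{\min}(\C^M)$.
\end{definition}

Huang and Kim \cite{HK} proved that $N_{\min}(\C^4)=11$. Their lower bound is a statement about $4\times4$ matrices, which suggests the following question.

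\medskip
\noindent\textbf{Problem 1:} \textit{Can ten vectors in $\C^4$ be ruled out by a short matrix argument, without the theory of characteristic classes?}

\subsection{Motivation and related work}
Balan, Casazza and Edidin \cite{BCE} proved that $4M-2$ generic vectors do phase retrieval in $\C^M$. Bandeira, Cahill, Mixon and Nelson \cite{BCMN} proposed $4M-4$ as the exact threshold, and Conca, Edidin, Hering and Vinzant \cite{CEHV} confirmed that this many generic vectors suffice. Vinzant \cite{Vinzant} then found eleven vectors that do phase retrieval in $\C^4$, one fewer than predicted. The lower bound of Heinosaari, Mazzarella and Wolf \cite{HMW} excludes nine, so only ten remained in doubt. The same case governs a question in quantum tomography: Carmeli, Heinosaari, Schultz and Toigo \cite{CHST} found the number of orthonormal bases needed to distinguish all pure states in every dimension but four.

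Huang and Kim \cite{HK} settled both questions, and theirs is the only earlier proof that we know. They normalize a hypothetical family of ten vectors to a Parseval frame and show that it embeds $\CP^3$ smoothly in $\R^9$. Over the plane $\CP^2$ orthogonal to one measurement vector, the normal bundle splits off a trivial line. They compute its first Pontryagin class there in two ways, from the Chern classes of $\CP^3$ and as the square of an Euler class, and arrive at an integer $k$ with $k^2=-4$.

We keep their idea of working on the plane orthogonal to one measurement vector. Like them, we use the passage to Hermitian matrices of rank at most two from \cite[Lemma 9]{BCMN}. Spaces of Hermitian matrices of large rank were studied earlier by topological methods in \cite{Causin,CP}, although we need no result from those papers. Two further ingredients have known origins. Formula \eqref{eq:bracket} below is a matrix version of the self-dual part of a bivector in $\R^4$. This classical construction attaches a point of $S^2$ to an oriented plane, and it underlies the work of Hirzebruch and Hopf \cite{HH} on plane fields. Our final limiting step is the usual compactness argument by which phase retrieval survives small perturbations; compare \cite{Balan}.

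\subsection{Our contributions}
We answer Problem 1 affirmatively by giving a new proof of the following theorem.

\begin{theorem}[Huang and Kim \cite{HK}]\label{thm:main}
Let $\bm a_1,\ldots,\bm a_{10}$ be any vectors in $\C^4$. Then they do not do phase retrieval.
\end{theorem}

What is new is the reduction of this theorem to the fixed point property of $\CP^2$. The reduction uses only the spectral theorem, a computation of two matrix entries, and the compactness of a sphere. It needs no frame normalization and no differentiation. For completeness we also derive the two corollaries drawn in \cite{HK}.

\begin{corollary}
$N_{\min}(\C^4)=11$.
\end{corollary}

\begin{proof}
Adding vectors to a family preserves phase retrieval, so Theorem~\ref{thm:main} excludes every $N\le10$. Eleven vectors suffice by \cite{Vinzant}.
\end{proof}

\begin{corollary}
The least number of orthonormal bases of $\C^4$ whose intensities determine every unit vector up to a global phase is four.
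\end{corollary}

\begin{proof}
Four suitable bases exist by \cite{CHST}. Suppose that three were enough, and delete one vector from the second basis and one from the third. The intensities in each basis sum to $\|\bm x\|^2$. The ten remaining intensities therefore determine $\|\bm x\|$ and the two deleted ones, and hence $\bm x$ up to phase. Theorem~\ref{thm:main} forbids this.
\end{proof}

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and recalls the fixed point theorem. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and Section~\ref{sec:discussion} comments on the scope of the argument.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}
Vectors are columns, and ${}^*$ is the conjugate transpose. The Hermitian $M\times M$ matrices form a real vector space $\Herm(M)$ of dimension $M^2$. A map is \emph{real-linear} if it is linear over $\R$; for this purpose $\C^3$ is a real vector space of dimension six. We write $S^5$ for the unit sphere of $\C^3$. The projective plane $\CP^2$ is the quotient of $S^5$ by the relation $\bm y\sim e^{i\theta}\bm y$. We identify it with the set of rank-one orthogonal projections $\bm y\bm y^*$, $\bm y\in S^5$.

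\subsection{Basic topology: fixed points on the projective plane}
Apart from compactness, the following textbook fact is all the topology that we use.

\begin{theorem}\label{thm:fixed}
Every continuous map $f:\CP^2\to\CP^2$ has a fixed point.
\end{theorem}

It is a standard case of the Lefschetz fixed point theorem \cite[Sections 2.C and 3.2]{Hatcher}. Indeed, the rational cohomology of $\CP^2$ has a basis $1,h,h^2$ with $\deg h=2$. If $f^*h=dh$, then the Lefschetz number of $f$ is $1+d+d^2$, which is never zero.

\section{Proof of the main result}\label{sec:proof}

\subsection{Overview of the proof}
Ten measurements annihilate a six-dimensional real space of Hermitian $4\times4$ matrices. By Lemma~\ref{lem:lift}, it is enough to find a nonzero matrix of rank at most two in this space. In suitable coordinates all its matrices have last diagonal entry zero. After a small perturbation, the rest of the last column, a vector $\bm y\in\C^3\cong\R^6$, parametrizes the space. If no nonzero matrix in it had rank at most two, Lemma~\ref{lem:bracket} would assign to each line $\C\bm y$, continuously, a line orthogonal to it. Theorem~\ref{thm:fixed} rules this out.

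\subsection{Auxiliary lemmas}
The first lemma is one direction of \cite[Lemma 9]{BCMN}.

\begin{lemma}\label{lem:lift}
If some nonzero $\bm X\in\Herm(M)$ of rank at most two satisfies $\bm a_j^*\bm X\bm a_j=0$ for all $j$, then $\bm a_1,\ldots,\bm a_N$ do not do phase retrieval.
\end{lemma}

\begin{proof}
By the spectral theorem, $\bm X=\pm\bm u\bm u^*\pm\bm v\bm v^*$ for some choice of the two signs, where $\bm u$ and $\bm v$ are orthogonal and not both zero. In particular, they do not differ by a phase. Whatever the signs are, $\pm|\bm a_j^*\bm u|^2\pm|\bm a_j^*\bm v|^2=0$ implies $|\bm a_j^*\bm u|=|\bm a_j^*\bm v|$.
\end{proof}

For $\bm P,\bm Q\in\Herm(3)$, define
\begin{equation}\label{eq:bracket}
  \beta(\bm P,\bm Q)=i(\bm P\bm Q-\bm Q\bm P)+(\Tr\bm P)\,\bm Q-(\Tr\bm Q)\,\bm P .
\end{equation}
This matrix is Hermitian and has trace zero. The map $\beta$ is real-bilinear and alternating, and it commutes with unitary changes of basis.

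\begin{lemma}\label{lem:bracket}
Let $\bm P,\bm Q\in\Herm(3)$ be linearly independent over $\R$, and suppose that $\bm P\bm y=\bm Q\bm y=\bm 0$ for some $\bm y\in S^5$. Then $\bm S=\beta(\bm P,\bm Q)$ satisfies $\bm S\bm y=\bm 0$, and its eigenvalues are $\lambda,0,-\lambda$ for some $\lambda>0$.
\end{lemma}

\begin{proof}
The equality $\bm S\bm y=\bm 0$ is clear from \eqref{eq:bracket}. As $\bm S$ is Hermitian with trace zero, it remains to show that $\bm S\ne\bm 0$. In an orthonormal eigenbasis of $\bm P$ whose last vector is $\bm y$,
\[
  \bm P=\begin{pmatrix}p_1&0&0\\0&p_2&0\\0&0&0\end{pmatrix},
  \qquad
  \bm Q=\begin{pmatrix}q_1&c&0\\ \bar c&q_2&0\\0&0&0\end{pmatrix},
\]
with $p_1,p_2,q_1,q_2$ real. Then
\[
  S_{11}=p_2q_1-p_1q_2,
  \qquad
  S_{12}=\bigl(p_1+p_2+i(p_1-p_2)\bigr)\,c .
\]
Since $(p_1,p_2)\neq(0,0)$, the equation $S_{12}=0$ forces $c=0$, and $S_{11}=0$ makes $(q_1,q_2)$ a real multiple of $(p_1,p_2)$. So $\bm S=\bm 0$ would make $\bm Q$ a real multiple of $\bm P$, contrary to the hypothesis.
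\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We first treat spaces of matrices that are parametrized by their last column.

\begin{proposition}\label{prop:graph}
For every real-linear map $\bm T:\C^3\to\Herm(3)$ there is a vector $\bm y\in S^5$ such that
\begin{equation}\label{eq:block}
  \rank\begin{pmatrix}\bm T(\bm y)&\bm y\\ \bm y^*&0\end{pmatrix}\le2 .
\end{equation}
\end{proposition}

\begin{proof}
For $\bm y\in S^5$, compress $\bm T(\bm y)$ to the orthogonal complement of $\bm y$:
\[
  \bm P(\bm y)=(\bm I-\bm y\bm y^*)\,\bm T(\bm y)\,(\bm I-\bm y\bm y^*).
\]
It suffices to find $\bm y$ with $\bm P(\bm y)=\bm 0$. Indeed, in an orthonormal basis of $\C^3$ whose last vector is such a $\bm y$, the matrix in \eqref{eq:block} takes the form
\[
  \begin{pmatrix}0&0&*&0\\0&0&*&0\\ {*}&*&*&1\\0&0&1&0\end{pmatrix}.
\]
It is supported on one row and one column, so its rank is at most two.

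Suppose, then, that $\bm P$ vanishes nowhere on $S^5$. Multiplying $\bm y$ by $e^{i\theta}$ does not change $\bm y\bm y^*$, and $\bm T$ is real-linear. Hence
\begin{equation}\label{eq:rotation}
\begin{aligned}
  \bm P(e^{i\theta}\bm y)&=\cos\theta\,\bm P(\bm y)+\sin\theta\,\bm P(i\bm y),\\
  \bm P(ie^{i\theta}\bm y)&=-\sin\theta\,\bm P(\bm y)+\cos\theta\,\bm P(i\bm y).
\end{aligned}
\end{equation}
The first line is nonzero for every $\theta$, so $\bm P(\bm y)$ and $\bm P(i\bm y)$ are linearly independent over $\R$. Both annihilate $\bm y$. By Lemma~\ref{lem:bracket}, the matrix
\[
  \bm S(\bm y)=\beta\bigl(\bm P(\bm y),\bm P(i\bm y)\bigr)
\]
annihilates $\bm y$ and has eigenvalues $\lambda,0,-\lambda$, where $\lambda=\bigl(\tfrac12\Tr(\bm S(\bm y)^2)\bigr)^{1/2}>0$. Because $\beta$ is bilinear and alternating, \eqref{eq:rotation} also gives
\[
  \bm S(e^{i\theta}\bm y)=(\cos^2\theta+\sin^2\theta)\,\bm S(\bm y)=\bm S(\bm y).
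\]
We may therefore define $f:\CP^2\to\CP^2$ by sending $\bm y\bm y^*$ to the orthogonal projection onto the $\lambda$-eigenline of $\bm S(\bm y)$. This map is continuous, since
\[
  f(\bm y\bm y^*)=\frac{\bm S(\bm y)^2+\lambda\,\bm S(\bm y)}{2\lambda^2}.
\]
It has no fixed point, since $\bm y$ belongs to the eigenvalue $0$ and not to $\lambda$. This contradicts Theorem~\ref{thm:fixed}.
\end{proof}

Now let $\bm a_1,\ldots,\bm a_{10}\in\C^4$ be arbitrary. If they are all zero, there is nothing to prove. Otherwise, after a unitary change of coordinates, one of them is a nonzero multiple of the fourth standard basis vector. The real vector space
\[
  \mathcal K=\{\bm X\in\Herm(4):\ \bm a_j^*\bm X\bm a_j=0\text{ for } j=1,\ldots,10\}
\]
has dimension at least $16-10=6$, and all its elements satisfy $X_{44}=0$. So there is an injective real-linear map $\bm X:\C^3\to\mathcal K$, and it has the form
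\[
  \bm X(\bm z)=\begin{pmatrix}\bm B(\bm z)&\bm r(\bm z)\\ \bm r(\bm z)^*&0\end{pmatrix}
\]
with real-linear maps $\bm B:\C^3\to\Herm(3)$ and $\bm r:\C^3\to\C^3$.

As an endomorphism of $\R^6$, the map $\bm r$ has finitely many eigenvalues. Thus $\bm r_n(\bm z)=\bm r(\bm z)+\bm z/n$ is invertible for all large $n$. Proposition~\ref{prop:graph}, applied to $\bm T=\bm B\circ\bm r_n^{-1}$, supplies a vector $\bm y_n\in S^5$. Dividing $\bm r_n^{-1}(\bm y_n)$ by its norm, we obtain $\bm z_n\in S^5$ with
\[
  \rank\begin{pmatrix}\bm B(\bm z_n)&\bm r_n(\bm z_n)\\ \bm r_n(\bm z_n)^*&0\end{pmatrix}\le2 .
\]
Along a subsequence, $\bm z_n$ converges to some $\bm z\in S^5$, and these matrices converge to $\bm X(\bm z)\in\mathcal K$. Their $3\times3$ minors vanish, so $\rank\bm X(\bm z)\le2$. Finally, $\bm X(\bm z)\ne\bm 0$ because $\bm X$ is injective. By Lemma~\ref{lem:lift}, the ten vectors do not do phase retrieval. \qed

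\section{Discussion}\label{sec:discussion}
We have derived the theorem of Huang and Kim from linear algebra and the fixed point property of $\CP^2$. Two numerical coincidences make this possible. The dimension $16-10$ equals the real dimension of $\C^3$, so the last column can serve as a parameter. The orthogonal complement of a line in $\C^3$ has complex dimension two, so a nonzero traceless Hermitian operator on it singles out a line. Both are special to $\C^4$, and higher dimensions would call for a further idea.

As in \cite{HK}, the obstruction comes from a single rank-one measurement. The argument of Section~\ref{sec:proof} shows that a six-dimensional real subspace of $\Herm(4)$ contains a nonzero matrix of rank at most two whenever $\bm a^*\bm X\bm a$ vanishes on it for some fixed $\bm a\neq\bm 0$. It does not decide whether ten positive semidefinite measurements, all of higher rank, can distinguish the pure states of $\C^4$.

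\end{document}
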